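# Exchangeable copies via linearly perturbed losses: the limits for logistic regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how many covariates a logistic model can have before its labels can no longer be resampled without knowledge of its parameter. Such resampling gives conditional independence and goodness-of-fit tests that are valid for any test statistic. With $n$ observations and $d=o(n/\log n)$ covariates, we show that a data-dependent linear perturbation of the loss yields copies that are nearly exchangeable with the data and close to fresh samples, for every design and every parameter. For Gaussian designs we find the exact threshold, $d=2nH/\log n$, where $H$ is the entropy per label. Above it, valid samplers change at most $\log^2 n$ labels. Under the learning with errors assumption, polynomial-time samplers already fail at $d=n^{1/2+\eta}$, for any $\eta>0$, and this exponent is tight.

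## 1 INTRODUCTION

Resampling allows any machine learning model to serve as a test statistic. To test whether a binary label is independent of an outcome given covariates, the conditional randomisation test (Candès et al., 2018) redraws the labels and ranks the real data among the copies. It is valid because, under the null, data and copies are exchangeable.

The difficulty is that the law of the labels is rarely known. When it is known up to a parameter, one can resample given a sufficient statistic (Rosenbaum, 1984). But in logistic regression with generic covariates, that statistic determines the labels, and every copy equals the data.

Barber and Janson (2022) address this with *approximate co-sufficient sampling* (aCSS), which conditions on the minimiser of a randomly perturbed loss. They prove approximate exchangeability under conditions like those of classical likelihood asymptotics, and ask whether one could condition on less information (their Section 5.2). Later work allows regularised and other estimators (Zhu and Barber, 2023; Xie and Huang, 2025, who also study power in certain settings), or conditions on posterior samples (Bhaduri et al., 2025). These validity bounds depend on the accuracy of an estimator or on a prior.

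Validity alone is easy, since returning the data is exactly valid. The open question is *for which dimensions valid copies can differ from the data*, and whether they can then be computed. To our knowledge, no limit applying to all samplers was known.

We answer both questions using two ideas from the EVILL bandit algorithm of Janz et al. (2024). One is that perturbing the responses of a generalised linear model is the same as adding a linear term to its loss. The other is that each observation's perturbation should be scaled by its Fisher information at a preliminary estimate. Our contributions are as follows:

- We give a sampler that is valid for every design and every parameter, and reveals only $O(d\log n)$ nats about the labels. It needs no consistent estimator. Perturbations of fixed scale fail at this even when $d=1$.
- We show that every valid sampler must nearly preserve the sufficient statistic.
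- We deduce the exact statistical threshold for Gaussian designs, including its constant.
- We prove that, under a standard cryptographic assumption, polynomial-time samplers fail just above $d=\sqrt n$.

## 2 PROBLEM SETTING

**Notation.** We write $\|\cdot\|$ for the Euclidean and operator norms, $\operatorname{ham}$ for Hamming distance, $\mathrm{TV}$ for total variation distance and $h$ for binary entropy. Logarithms are natural. We let $\mu(u)=1/(1+e^{-u})$, so that $\dot\mu(u)$ is the Fisher information of a label with log-odds $u$.

**Model.** The design $X\in\mathbb R^{n\times d}$ has rows $x_i^\top$. Under $P_\theta$, the labels $Y_i\sim\operatorname{Bernoulli}(\mu(x_i^\top\theta))$ are independent. The negative log-likelihood
$$\mathcal L(\theta;y)=\sum_i\log(1+e^{x_i^\top\theta})-\theta^\top X^\top y$$
extends to all $y\in\mathbb R^n$ and satisfies
$$\mathcal L(\theta;y+z)=\mathcal L(\theta;y)-(X^\top z)^\top\theta. \tag{1}$$

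**Samplers.** A *sampler* is a randomised map from $(X,Y)$ to copies $\tilde Y^1,\dots,\tilde Y^M\in\{0,1\}^n$. We write $\tilde Y$ for a uniformly chosen copy.

- It is *$\varepsilon$-valid on $\Theta$* if, for each design considered and each $\theta\in\Theta$, the law of $(Y,\tilde Y^1,\dots,\tilde Y^M)$ is within $\varepsilon$ in total variation of an exchangeable law. This is the criterion of Barber and Janson.
- It is *$\delta$-fresh at $\theta$* if the copies can be coupled with i.i.d. draws $Y^1,\dots,Y^M\sim P_\theta$, independent of $Y$, so that $\mathbb E\operatorname{ham}(\tilde Y^j,Y^j)\le\delta n$ for each $j$.

**Power.** For any statistic $T$, an $\varepsilon$-valid sampler gives the p-value
$$p=\frac{1+\#\{j:T(\tilde Y^j)\ge T(Y)\}}{M+1},$$
which satisfies $\mathbb P(p\le\alpha)\le\alpha+\varepsilon$ under the null. The following explains why we measure copies in Hamming distance.

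**Proposition 1.** *Let $R=f+\zeta n^{-1/2}Y+\xi$ be an outcome vector, where $f\in\mathbb R^n$ is fixed and $\xi\sim\mathcal N(0,I)$ is independent of everything else.*

*(a) If the sampler is $\varepsilon$-valid and $\mathbb P(\operatorname{ham}(Y,\tilde Y)>k)\le\delta$, then for every statistic, which may depend on $R$,*
$$\mathbb P(p\le\alpha)\le\alpha+\varepsilon+\delta+|\zeta|\sqrt{k/n}.$$

*(b) If the sampler is $\delta$-fresh and $T(y)=n^{-1/2}y^\top(R-f)$, then $\mathbb E|T(\tilde Y^j)-T(Y^j)|\le(1+|\zeta|)\sqrt\delta$.*

Thus copies that change $o(n)$ labels cannot detect effects of size $n^{-1/2}$. Fresh copies reproduce, for the statistic in (b), the test that knows $\theta$. All proofs are in the appendices.

## 3 THE APCS ALGORITHM

Our sampler, *adaptively perturbed co-sufficient sampling* (APCS), starts from a preliminary estimate. The maximum likelihood estimate may not exist, so we use a centre of a confidence polyhedron. Put $\lambda=\log(2n/\varepsilon)$ and
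$$\mathcal C(y)=\{\theta:(2y_i-1)\,x_i^\top\theta\ge-\lambda\ \text{ for all } i\}.$$

**Lemma 1.** *For each $y\in\{0,1\}^n$ there is $\bar\theta(y)\in\mathcal C(y)$ such that the set $\mathcal A(y)=\{i:|x_i^\top\bar\theta(y)|\le\lambda\}$ satisfies*
$$\sum_{i\in\mathcal A(y)}|x_i^\top\theta|\le3n\lambda\qquad\text{for all }\theta\in\mathcal C(y).$$

Fix such a map $\bar\theta$. We call the observations in $\mathcal A(y)$ *active*, and write $X_{\mathcal A}$ for their rows. They are the observations whose estimated Fisher information is at least $\dot\mu(\lambda)$.

Let $\rho(y)$ be the least element of $\{1,2,4,\dots\}$ that is at least $\sup_{\theta\in\mathcal C(y)}\|X_{\mathcal A(y)}\theta\|$. By Lemma 1, $\rho(y)\le6n\lambda$. Define the summary
$$D(y)=\big(\mathcal A(y),\ (y_i)_{i\notin\mathcal A(y)},\ \rho(y)\big).$$

> **Algorithm 1: APCS**
>
> **Require:** design $X$, labels $Y$, tolerance $\varepsilon$, number of copies $M$.
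>
> 1. Compute $\mathcal A=\mathcal A(Y)$, $\rho=\rho(Y)$ and $a=\varepsilon/\rho$.
> 2. Sample $Z\sim\mathcal N(0,I_{|\mathcal A|})$ and set $W=a\sum_{i\in\mathcal A}Z_ix_i$.
> 3. Set $S=X^\top Y+W$ and $V=X_{\mathcal A}^\top X_{\mathcal A}$.
> 4. Draw the copies independently from
> $$Q(y)\propto\mathbf 1\{D(y)=D(Y)\}\exp\Big(-\frac{(S-X^\top y)^\top V^+(S-X^\top y)}{2a^2}\Big),$$
> where $V^+$ is the pseudo-inverse of $V$.

Knowing $S$ is the same as knowing the perturbed loss $\mathcal L(\theta;Y)-W^\top\theta$. By (1), this is the loss obtained by adding noise $aZ_i$ to each active label. APCS is not efficient, and Theorem 3 shows that this is unavoidable under a standard assumption.

### 3.1 Why must the perturbation depend on the data?

**Example 1.** Let $d=1$ and $x_i=2^{i-1}$, so that $N=X^\top Y$ is the integer with binary digits $Y$. Suppose copies are drawn given only $S=N+W$, where $W$ is centred Gaussian with a fixed variance. Suppose also that the sampler is $\varepsilon$-valid on $\mathbb R$. Write $\tilde N=X^\top\tilde Y$ and $q_t=\mathbb P(\tilde N=0\mid N=t)$, which does not depend on $\theta$.

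Swapping $N$ and $\tilde N$ changes probabilities by at most $2\varepsilon$. Letting $\theta\to-\infty$ therefore gives $1-q_0\le2\varepsilon$. At $\theta=-\log2$,
$$q_1/4\le\mathbb P(N=1,\tilde N=0)\le\mathbb P(N=0,\tilde N=1)+2\varepsilon\le4\varepsilon.$$
Hence $\mathbb P(|W|<1/2)=\mathrm{TV}(W,1+W)\ge q_0-q_1\ge1-18\varepsilon$. With this probability, rounding $S$ reveals all $n$ labels, whatever $\theta$ is. On the same design, APCS reveals $O(\log(n/\varepsilon))$ nats.

### 3.2 Relation to aCSS and EVILL

Conditioning on a linearly perturbed fit is due to Barber and Janson, whose perturbation is isotropic and of fixed scale. EVILL weights the noise on observation $i$ by the square root of its estimated Fisher information. APCS rounds these weights to zero or one, which makes them cheap to condition on.

## 4 RESULTS FOR LOGISTIC REGRESSION

### 4.1 A guarantee for every design

**Theorem 1.** *There is a universal constant $C$ such that the following holds for all $n\ge2$, $d\le n$, $M\ge1$, $\varepsilon\in(0,1/2]$ and all designs. APCS is $\varepsilon$-valid on $\mathbb R^d$. At every $\theta\in\mathbb R^d$, the mutual information between $Y$ and the copies is at most $Cd\log(n/\varepsilon)$, and APCS is $\delta$-fresh with*
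$$\delta=2\varepsilon+C\sqrt{\frac{d\log(n/\varepsilon)}{n}}.$$

With $\varepsilon=1/n$, both errors vanish whenever $d=o(n/\log n)$. There is no condition on the norm of $\theta$, the conditioning of $X$ or the separability of the data. For fixed $d$, related rates for approximately sufficient statistics appear in Hayashi and Tan (2018).

### 4.2 What every valid sampler must preserve

Our lower bounds use (1) in the other direction. Replacing the data by a copy perturbs the loss linearly. If this perturbation moves the posterior, then the true parameter reveals which of the two is the data.

**Lemma 2.** *Let the labels have log-odds $o+U\vartheta$, where $o$ and $U$ are fixed and $\vartheta\sim\mathcal N(0,I/\tau)$. Let $L\ge\tau+\|U\|^2/4$. If a sampler is $\varepsilon$-valid on a set of prior probability at least $1-\delta$, then for all $r>0$,*
$$\mathbb P\big(\|U^\top(\tilde Y-Y)\|^2>8Lr\big)\le2\varepsilon+\delta+e^{-r}.$$

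### 4.3 The statistical threshold

Let $X$ have i.i.d. $\mathcal N(0,1)$ entries. Probabilities now include the draw of $X$. For a signal strength $\beta\ge0$ and $G\sim\mathcal N(0,1)$, put
$$H_\beta=\mathbb E\,h(\mu(\beta G)),\qquad d_\star=\frac{2nH_\beta}{\log n}.$$

**Theorem 2.** *Fix $\beta\ge0$ and $\gamma\in(0,1)$, and let $n\to\infty$.*

*(a) Let $d\le(1-\gamma)d_\star$ and $\log(1/\varepsilon)=o(\log n)$. For every sequence with $\|\theta_n\|\to\beta$, APCS satisfies $\liminf\mathbb E\operatorname{ham}(Y,\tilde Y)/n>0$.*

*(b) Let $d\ge(1+\gamma)d_\star$. For every sampler that is $\varepsilon$-valid on $\mathbb R^d$, there is a sequence with $\|\theta_n\|\to\beta$ under which*
$$\mathbb P\big(\operatorname{ham}(Y,\tilde Y)>\log^2n\big)\le4\varepsilon+o(1).$$

**Remark 1.** At $\beta=0$ the threshold is $2n/\log_2n$, which is also the counting bound for coin weighing (Erdős and Rényi, 1963).

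### 4.4 The computational threshold

**Assumption 1 (Learning with errors).** For each integer $c\ge3$, with $m=k^c$, there are an efficiently computable odd modulus $k^{c+2}\le q\le k^{O(1)}$ and a distribution $\chi$ on the integers in $[-k,k]$ with the following property. Let $A\in\mathbb Z_q^{m\times k}$ and $u\in\mathbb Z_q^m$ be uniform, and let $s\sim\chi^k$ and $e\sim\chi^m$, all independent. Then every randomised polynomial-time algorithm distinguishes $(A,As+e)$ from $(A,u)$ with advantage $k^{-\omega(1)}$.

This is the standard normal form of the assumption. It follows from the worst-case quantum hardness of approximating lattice problems within polynomial factors (Regev, 2009; Applebaum et al., 2009).

Our hard instance is a *stratified design* with $B=mk^7$ strata. Each stratum has $m$ observations and its own $k$ coefficients. Thus $X$ is block diagonal with blocks $G_j=A_j/q$, whose numerators are i.i.d. uniform on the integers in $(-q/2,q/2)$. We have
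$$n=Bm=k^{2c+7},\qquad d=Bk=n^{\frac12+\frac9{4c+14}}.$$
Write $\Theta_b=\{\theta:\max_i|x_i^\top\theta|\le b\}$.

**Theorem 3.** *Let Assumption 1 hold and fix $c\ge3$. For every polynomial-time sampler that is $\varepsilon$-valid on $\Theta_1$ for these designs, there are parameters $\theta_n\in[-1/k,1/k]^d\subset\Theta_1$ under which, as $k\to\infty$,*
$$\mathbb P\big(\operatorname{ham}(Y,\tilde Y)>n/k\big)\le2\varepsilon+o(1).$$

On these same designs, Theorem 1 gives valid copies that are $o(1)$-fresh. Since $c$ is arbitrary, the gap between statistics and computation opens at $d=n^{1/2+\eta}$ for arbitrarily small $\eta>0$.

The last step of the proof is the standard dual attack on learning with errors. The link between lattice problems and vector balancing at this scale is due to Vafa and Vaikuntanathan (2025).

The following complement shows that the exponent $1/2$ cannot be lowered. Its sampler is aCSS on the whitened design, with Gibbs sweeps that resemble the self-balancing walk of Alweiss et al. (2021).

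**Proposition 2.** *Let $\kappa=1/\dot\mu(b)$ and $\varepsilon\in(0,1)$. For every design, there is a sampler that is $\varepsilon$-valid on $\Theta_b$ and $\big(\varepsilon+3\kappa d/(\varepsilon\sqrt n)\big)$-fresh at each $\theta\in\Theta_b$. After whitening and one convex program, it uses $O(nd)$ operations per copy.*

## 5 CONCLUSION

Valid and fresh copies exist for every logistic model with $d=o(n/\log n)$. This range is optimal, and the limit for polynomial-time samplers is $d=n^{1/2+o(1)}$ under learning with errors. Our hardness result concerns stratified designs. Whether it extends to dense Gaussian designs remains open.

## A THE PRELIMINARY ESTIMATE

*Proof of Lemma 1.* We use the classical analytic centre, adjusted for unbounded directions. The slacks $s_i(\theta)=\lambda+(2y_i-1)x_i^\top\theta$ are nonnegative on $\mathcal C=\mathcal C(y)$. Let $\mathcal I$ index the slacks that are bounded on $\mathcal C$.

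The image of $\mathcal C$ under $(s_i)_{i\in\mathcal I}$ is a bounded polyhedron. So $\prod_{i\in\mathcal I}s_i$ has a maximiser $\theta'\in\mathcal C$, and the maximum is positive because $0\in\mathcal C$. First-order optimality for its logarithm gives
$$\sum_{i\in\mathcal I}\frac{s_i(\theta)}{s_i(\theta')}\le|\mathcal I|\le n\qquad\text{for all }\theta\in\mathcal C. \tag{2}$$

For each $i\notin\mathcal I$, the polyhedron has a recession direction $w_i$ along which $s_i$ increases. Along any recession direction no slack decreases, and the slacks in $\mathcal I$ are constant. Put $\bar\theta=\theta'+t\sum_{i\notin\mathcal I}w_i$, with $t$ so large that $s_i(\bar\theta)>2\lambda$ for all $i\notin\mathcal I$.

Then $\mathcal A=\{i:s_i(\bar\theta)\le2\lambda\}\subset\mathcal I$, and (2) gives $\sum_{i\in\mathcal A}s_i(\theta)\le2n\lambda$. Since $|x_i^\top\theta|\le s_i(\theta)+\lambda$, the claim follows. ∎

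## B PROOF OF THE GUARANTEE FOR APCS

We prove Theorem 1. Fix $\theta$ and write $D=D(Y)$.

### B.1 Validity

Consider an *ideal experiment*, identical to the real one except that $Z\sim\mathcal N(aX_{\mathcal A}\theta,I)$ given $Y$. On each level set of $D$, both $\mathcal A$ and $a$ are constant. There, the ideal density of $(Y,Z)$ is proportional to
$$\exp\big(\theta^\top(X^\top y+aX_{\mathcal A}^\top z)\big)\exp(-\|z\|^2/2).$$
The first factor is a function of $S$. So the ideal law of $Y$ given $(D,S)$ is the same as at $\theta=0$, namely $Q$. In the ideal experiment, the data and copies are therefore conditionally i.i.d., and hence exchangeable.

By Pinsker's inequality, the two experiments differ in total variation by at most $\mathbb E\min\{1,a\|X_{\mathcal A}\theta\|/2\}$. If $\theta\in\mathcal C(Y)$, then $a\|X_{\mathcal A}\theta\|\le a\rho=\varepsilon$. Each constraint defining $\mathcal C(Y)$ fails at $\theta$ with probability at most $\mu(-\lambda)\le\varepsilon/(2n)$. The distance is thus at most $\varepsilon/2+\varepsilon/2=\varepsilon$.

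### B.2 Information

We first count the values of $D$. For $i\notin\mathcal A(y)$, the fact that $\bar\theta(y)\in\mathcal C(y)$ forces $y_i=\mathbf 1\{x_i^\top\bar\theta>0\}$. So the first two components of $D$ are determined by the $2n$ bits $\mathbf 1\{\pm x_i^\top\bar\theta>\lambda\}$.

Shrinking $\bar\theta$ slightly towards zero preserves these bits and moves it off the corresponding hyperplanes. An arrangement of $2n$ hyperplanes in $\mathbb R^d$ has at most $\sum_{j\le d}\binom{2n}{j}\le(2en/d)^d$ regions. Also, $\rho$ takes at most $\log_2(12n\lambda)$ values.

Given $D$, observing $S$ is equivalent to observing the projection of $Y_{\mathcal A}+aZ$ onto the column space of $X_{\mathcal A}$. This is a Gaussian channel of dimension $d'\le d$, with noise variance $a^2$ and total input variance at most $n/4$. It carries at most $\frac{d'}2\log(1+\frac{n}{4d'a^2})$ nats, which increases with $d'$. By the chain rule,
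$$I(Y;D,S)\le d\log\frac{2en}{d}+\log\log_2(12n\lambda)+\frac d2\,\mathbb E\log\Big(1+\frac{n\rho^2}{4d\varepsilon^2}\Big). \tag{3}$$
Since $\rho\le6n\lambda$, this is $O(d\log(n/\varepsilon))$. The copies depend on $Y$ only through $(D,S)$, so the same bound holds for them.

### B.3 Freshness

Let $Q'$ be the real law of $Y$ given $(D,S)$. The real and ideal laws of $(Y,D,S)$ are within $\varepsilon$, and so are their $(D,S)$-marginals. The triangle inequality gives $\mathbb E\,\mathrm{TV}(Q,Q')\le2\varepsilon$.

Marton's (1986) inequality states that any law $Q'$ on $\{0,1\}^n$ can be coupled with a product law $P$ at expected Hamming distance at most $\sqrt{n\,\mathrm{KL}(Q'\|P)/2}$. Here $\mathbb E\,\mathrm{KL}(Q'\|P_\theta)=I(Y;D,S)$. By Jensen's inequality, the best coupling of $Q$ and $P_\theta$ has average cost at most
$$2\varepsilon n+\sqrt{n\,I(Y;D,S)/2}.$$
Given $(Y,D,S)$, draw the pairs $(\tilde Y^j,Y^j)$ independently from this coupling. The $Y^j$ are then i.i.d. from $P_\theta$ and independent of $Y$. ∎

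## C THE POSTERIOR UNDER A LINEAR PERTURBATION

*Proof of Lemma 2.* Let $J_\vartheta$ be the law of $(Y,\tilde Y)$ given $\vartheta$, and let $J$ be its average under the prior $\pi$. Let $\pi_y$ be the posterior given $Y=y$. The sampler does not see $\vartheta$, so
$$\pi(\vartheta)J_\vartheta(y,y')=J(y,y')\pi_y(\vartheta).$$
Where the sampler is valid, $J_\vartheta$ is within $2\varepsilon$ of its transpose. Integrating over the prior,
$$1-2\varepsilon-\delta\le\sum_{y,y'}\int\min\{J(y,y')\pi_y,\ J(y',y)\pi_{y'}\}.$$

Let $E$ be the set of pairs with $\|U^\top(y'-y)\|^2>8Lr$. Bound the minimum by its first argument off $E$, and by the geometric mean on $E$. By Cauchy–Schwarz, $\sum\sqrt{J(y,y')J(y',y)}\le1$. Hence
$$J(E)\le2\varepsilon+\delta+\max_{(y,y')\in E}\int\sqrt{\pi_y\pi_{y'}}. \tag{4}$$

Fix $(y,y')\in E$ and put $\Delta=U^\top(y'-y)$. Write $\pi_y\propto e^{-F}$, where $\tau I\preceq\nabla^2F\preceq LI$. Let $F_t(\vartheta)=F(\vartheta)-t\Delta^\top\vartheta$ and $\Lambda(t)=\log\int e^{-F_t}$. By (1), $\pi_{y'}\propto e^{-F_1}$.

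Under the law proportional to $e^{-F_t}$, integration by parts gives
$$\operatorname{Cov}(\Delta^\top\vartheta,\Delta^\top\nabla F_t)=\|\Delta\|^2,\qquad\operatorname{Var}(\Delta^\top\nabla F_t)=\mathbb E[\Delta^\top\nabla^2F\,\Delta]\le L\|\Delta\|^2.$$
By Cauchy–Schwarz, $\ddot\Lambda(t)=\operatorname{Var}(\Delta^\top\vartheta)\ge\|\Delta\|^2/L$. Therefore
$$\int\sqrt{\pi_y\pi_{y'}}=\exp\Big(\Lambda(\tfrac12)-\frac{\Lambda(0)+\Lambda(1)}2\Big)\le e^{-\|\Delta\|^2/(8L)}\le e^{-r}.$$
Substituting into (4) completes the proof. ∎

## D PROOF OF THE STATISTICAL THRESHOLD

We prove Theorem 2. Both parts use that an $n\times o(n)$ standard Gaussian matrix has norm at most $2\sqrt n$ with probability $1-o(1)$.

### D.1 Below the threshold

The vectors $z_i=(2Y_i-1)x_i$ are i.i.d. Fix a unit vector $w$. With probability at least $\mathbb P(|G|\ge1)-\mathbb P(|G|>2)\ge1/4$, both $|x_i^\top w|\ge1$ and $|x_i^\top\theta_n|\le2\|\theta_n\|$ hold. Thus
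$$\mathbb P(z_i^\top w\le-1)\ge\mu(-2\|\theta_n\|)/4,$$
which is bounded away from zero.

Halfspaces have VC dimension $d+1=o(n)$. By uniform convergence, with probability $1-o(1)$, every unit $w$ has some $z_i^\top w\le-1$. Then $\mathcal C(Y)$ lies in the ball of radius $\lambda$. It follows that $\rho\le4\lambda\sqrt n$ with probability $1-o(1)$.

Now average (3) over $X$. The exceptional event contributes $o(1)\cdot O(d\log n)=o(n)$. Also $d\log(2en/d)=o(n)$ and $d\log(\lambda/\varepsilon)=o(n)$. Hence
$$I(Y;\tilde Y\mid X)\le\tfrac d2\log n+o(n)\le(1-\gamma)nH_\beta+o(n).$$
The entropy of $Y$ given $X$ is $nH_\beta+o(n)$. By subadditivity of entropy and concavity of $h$,
$$\gamma nH_\beta-o(n)\le H(Y\mid X,\tilde Y)\le\sum_ih\big(\mathbb P(Y_i\ne\tilde Y_i)\big)\le n\,h\big(\mathbb E\operatorname{ham}(Y,\tilde Y)/n\big).$$
This proves (a).

### D.2 Above the threshold

Let $d_0=\lfloor(1+\gamma)d_\star\rfloor-1$. Take $\theta=(\beta,\vartheta,0,\dots,0)$, with $\vartheta\sim\mathcal N(0,I_{d_0}/n)$ independent of $X$. Let $o$ be $\beta$ times the first column of $X$, and let $U$ consist of the next $d_0$ columns. On $\{\|U\|\le2\sqrt n\}$, apply Lemma 2 with $L=2n$ and $r=\sqrt{\log n}$. This gives
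$$\mathbb P\big(\|U^\top(\tilde Y-Y)\|^2>16n\sqrt{\log n}\big)\le2\varepsilon+o(1). \tag{5}$$

**Change of measure.** Let $\mathbb P_0$ be the law of $(X,Y)$ when $\vartheta=0$. Since $\dot\mu\le1/4$, the KL divergence of the actual law of $(X,Y)$ from $\mathbb P_0$ is at most $\mathbb E\|U\vartheta\|^2/8=d_0/8$. For any event $E$ determined by $(X,Y)$, data processing gives $\mathbb P(E)\log(1/\mathbb P_0(E))\le d_0/8+\log2$. So
$$\mathbb P_0(E)=e^{-\omega(d_0)}\quad\Longrightarrow\quad\mathbb P(E)=o(1). \tag{6}$$

**Typical labels.** Let $p_o$ be the law of labels with log-odds $o$, and let
$$\mathcal T=\{y:p_o(y)\ge e^{-(1+\gamma/2)nH_\beta}\}.$$
Then $|\mathcal T|\le e^{(1+\gamma/2)nH_\beta}$. Under $\mathbb P_0$, the variable $-\log p_o(Y)$ is a sum of $n$ i.i.d. terms with mean $H_\beta$, the $i$th lying in $[0,\log2+|o_i|]$. Chernoff's bound gives $\mathbb P_0(Y\notin\mathcal T)\le e^{-\Omega(n)}$.

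Given $X$ and $\vartheta$, the laws of $Y$ and $\tilde Y$ are within $2\varepsilon$. With (6), this gives
$$\mathbb P(\tilde Y\notin\mathcal T)\le2\varepsilon+o(1). \tag{7}$$

**Counting.** Let $E$ be the event that some $y\in\mathcal T$ has $\operatorname{ham}(y,Y)>\log^2n$ and $\|U^\top(y-Y)\|^2\le16n\sqrt{\log n}$.

Under $\mathbb P_0$, the matrix $U$ is independent of $(o,Y)$, on which we condition. For $y$ at distance $k$ from $Y$, we have $U^\top(y-Y)\sim\mathcal N(0,kI)$. Recall that $\mathbb P(\chi^2_{d_0}\le t)\le(et/d_0)^{d_0/2}$. So $y$ meets the norm bound with probability at most
$$\big(C'(\log n)^{3/2}/k\big)^{d_0/2},$$
where $C'$ depends only on $\beta$. We split the union bound in two.

- For $\log^2n<k\le n/\log^2n$, there are at most $(n+1)^{n/\log^2n}=e^{O(d_0)}$ candidates. Each has probability $e^{-\Omega(d_0\log\log n)}$.
- For $k>n/\log^2n$, there are at most $|\mathcal T|$ candidates. Each has probability at most $e^{-(1-o(1))(d_0/2)\log n}=e^{-(1+\gamma-o(1))nH_\beta}$. Their total is $e^{-\Omega(n)}$.

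Thus $\mathbb P_0(E)=e^{-\omega(d_0)}$, and $\mathbb P(E)=o(1)$ by (6). Together with (5) and (7),
$$\mathbb P\big(\operatorname{ham}(Y,\tilde Y)>\log^2n\big)\le4\varepsilon+o(1).$$
Finally, $\|\vartheta\|^2\le2d_0/n=o(1)$ with prior probability $1-o(1)$. So some fixed $\vartheta$ in this ball satisfies the same bound, which proves (b). ∎

## E PROOF OF THE COMPUTATIONAL THRESHOLD

We ignore rounding errors in real arithmetic and sampling, which can be made exponentially small in polynomial time.

### E.1 Hardness (proof of Theorem 3)

Draw the design, then $\theta\sim\mathcal N(0,I/m)$, then $Y$, and run the sampler. Write $v=\tilde Y-Y$, with blocks $v_j\in\{-1,0,1\}^m$. Call stratum $j$ *balanced* if $v_j\ne0$ and $\|G_j^\top v_j\|\le k^{-2}$.

**Changing many labels requires a balanced stratum.** The prior mass outside $[-1/k,1/k]^d$ is at most $2de^{-m/(2k^2)}=o(1)$. Also $\|X\|^2\le mk/4$. Lemma 2, with $\tau=m$, $L=mk$ and $r=k/8$, shows that
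$$\sum_j\|G_j^\top v_j\|^2\le mk^2$$
except with probability $2\varepsilon+o(1)$.

When this holds, at most $mk^6$ strata have $\|G_j^\top v_j\|>k^{-2}$. If no stratum is balanced, all other strata are unchanged, and $\operatorname{ham}(Y,\tilde Y)\le m^2k^6=n/k$.

**Balanced strata are rare.** Let $\varrho$ be the probability that some stratum is balanced. Given a challenge $(A,t)$ from Assumption 1, represent $A$ by integers in $(-q/2,q/2)$. Choose a uniform stratum $j$, put $G_j=A/q$, and simulate the rest of the experiment. Accept if stratum $j$ is balanced and $v_j^\top t\bmod q$ has a representative in $[-q/4,q/4]$.

The simulation does not use $t$, and $j$ is independent of $(X,Y,\tilde Y)$. So under either hypothesis, stratum $j$ is balanced with the same probability, which is at least $\varrho/B$. Suppose it is balanced.

- If $t=As+e$, then $v_j^\top t\equiv s^\top A^\top v_j+v_j^\top e\pmod q$. For large $k$, the right side has magnitude at most $k^{3/2}\cdot qk^{-2}+mk\le q/4$. We accept.
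- If $t$ is uniform, then so is $v_j^\top t$, because $v_j$ has an entry $\pm1$. We accept with probability at most $2/3$.

This polynomial-time test has advantage at least $\varrho/(3B)$. Since $B$ is polynomial in $k$, Assumption 1 forces $\varrho=o(1)$.

The claimed bound therefore holds on average over the prior. As the box $[-1/k,1/k]^d$ has prior mass $1-o(1)$, it holds at some point of the box. ∎

### E.2 Tightness (proof of Proposition 2)

Reparametrise so that $X^\top X=I$, reducing $d$ if necessary. Let $\hat\theta(s)$ minimise $\sum_i\log(1+e^{x_i^\top w})-s^\top w$ over $w\in\Theta_b$. The objective is $1/\kappa$-strongly convex there, so the map $\hat\theta$ is monotone and $\kappa$-Lipschitz. For $\theta\in\Theta_b$, we also have $\hat\theta(X^\top\mathbb EY)=\theta$.

**The sampler.** Put $a=\varepsilon/(\kappa\sqrt d)$. Draw $W\sim\mathcal N(0,a^2I)$, and set $S=X^\top Y+W$ and $\hat\theta=\hat\theta(S)$. The law of $Y$ given $S$ is
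$$\nu_\theta(y)\propto\exp\big(\theta^\top X^\top y-\|S-X^\top y\|^2/(2a^2)\big).$$
From $Y$, run one Gibbs sweep for $\nu_{\hat\theta}$ in the order $n,\dots,1$. From the resulting state, produce each copy by an independent sweep in the order $1,\dots,n$.

The two sweeps are time reversals of each other. So if $Y$ had law $\nu_{\hat\theta}$ given $S$, the data and copies would be exchangeable (Besag and Clifford, 1989).

**Validity.** We have $\nu_{\hat\theta}\propto\nu_\theta e^g$, where $g(y)=(\theta-\hat\theta)^\top(S-X^\top y)$. By Jensen's inequality,
$$\mathbb E\,\mathrm{KL}(\nu_\theta\|\nu_{\hat\theta})\le\log\mathbb Ee^{g(Y)}-\mathbb Eg(Y).$$
Let $g_0=(\theta-\hat\theta(X^\top Y))^\top W$, which has mean zero. Monotonicity and the Lipschitz bound give
$$g_0-\kappa\|W\|^2\le g(Y)\le g_0.$$
Hence $-\mathbb Eg(Y)\le\kappa a^2d\le\varepsilon^2/4$, as $\kappa\ge4$. With $N=X^\top(Y-\mathbb EY)$, Hoeffding's lemma gives
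$$\mathbb Ee^{g_0}\le\mathbb Ee^{a^2\kappa^2\|N\|^2/2}=\mathbb Ee^{\kappa N^\top W}\le\mathbb Ee^{\kappa^2\|W\|^2/8}=\Big(1-\frac{\varepsilon^2}{4d}\Big)^{-d/2}\le e^{\varepsilon^2/4}.$$
Pinsker's inequality now gives $\mathbb E\,\mathrm{TV}(\nu_\theta,\nu_{\hat\theta})\le\varepsilon/2$, which proves validity.

**Freshness.** At state $y$, label $i$ is redrawn with log-odds
$$x_i^\top\hat\theta+a^{-2}x_i^\top(S-X^\top y)+a^{-2}(y_i-\tfrac12)\|x_i\|^2.$$
In each forward sweep, use the same uniform variable to draw a fresh label with log-odds $x_i^\top\theta$.

The updates preserve $\nu_{\hat\theta}$, so at every step $(S,y)$ is within $\varepsilon$ of $(S,Y)$ in total variation. Since $S-X^\top Y=W$, the two labels disagree with probability at most
$$\varepsilon+\mathbb E|x_i^\top(\hat\theta-\theta)|+\|x_i\|/a+\min\{1,\|x_i\|^2/a^2\}.$$
Average over $i$, using $\min\{1,t^2\}\le t$, $\sum_i\|x_i\|^2=d$ and $\mathbb E\|\hat\theta-\theta\|\le\kappa\,\mathbb E\|N+W\|\le\kappa\sqrt d$. The result is at most
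$$\varepsilon+\kappa\sqrt{d/n}+\frac{2\kappa d}{\varepsilon\sqrt n}\le\varepsilon+\frac{3\kappa d}{\varepsilon\sqrt n}.\qquad∎$$

## F HAMMING DISTANCE AND POWER

*Proof of Proposition 1.* For (a), put $\tilde Y^0=Y$ and let $j$ be uniform on $\{0,\dots,M\}$. Generate $R$ from $\tilde Y^j$ in place of $Y$. This shifts its Gaussian mean by a vector of norm $|\zeta|\sqrt{\operatorname{ham}(Y,\tilde Y^j)/n}$. It therefore changes the joint law by at most $\delta+|\zeta|\sqrt{k/n}$ in total variation.

Next replace $(\tilde Y^0,\dots,\tilde Y^M)$ by an exchangeable tuple, at a further cost of $\varepsilon$. The law of $R$ depends symmetrically on the tuple, so the tuple is now exchangeable given $R$. In this last experiment, $\mathbb P(p\le\alpha)\le\alpha$.

For (b), let $v=\tilde Y^j-Y^j$, which is independent of $\xi$. Then
$$T(\tilde Y^j)-T(Y^j)=\zeta\,v^\top Y/n+v^\top\xi/\sqrt n.$$
Since $\mathbb E\|v\|^2\le\delta n$ and $\|Y\|^2\le n$, the two terms have expected magnitudes at most $|\zeta|\sqrt\delta$ and $\sqrt\delta$. ∎
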